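# The Communication Cost of Symmetric Joint Safety Constraints in Parallel Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When every agent in a team has its own safety constraint, regret $\tilde O(\sqrt K)$ over $K$ episodes requires no communication. We determine what changes when a constraint couples the agents. Our agents act in independent copies of one unknown linear Markov decision process (MDP) with known safe actions, and they share a clock and a random seed. With high probability they must never violate an unknown individual constraint or a known, permutation-invariant joint constraint. For joint constraints on the finitely many first actions of an episode, the minimax expected regret with $R$ prescheduled synchronizations is

$$\tilde\Theta\big(K^{\frac12+\frac1{2N-2}}\big),\qquad N=(D+1)(D_*+1)^R,$$

where $D$ and $D_*$ are the lengths of a game played on the faces of a polytope. Every value of $D$ occurs, so there are infinitely many regret exponents even without communication. For nontrivial constraints on finitely many resources at every step, with idling allowed, the same formula holds with $N=3\cdot2^R$ once the dimension and horizon are large enough. In both settings, a single synchronization that the agents may trigger themselves restores $\tilde O(\sqrt K)$ regret. All rates are in $K$, with the other parameters fixed.

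**Keywords:** Safe reinforcement learning, Multi-agent, Communication, Minimax regret

## 1. Introduction

Cooperative multi-agent reinforcement learning lets agents that face the same task pool their experience. In parallel linear MDPs, limited communication is enough to obtain this benefit (Dubey and Pentland, 2021; Min et al., 2023; Liang et al., 2026). Building on Amani et al. (2021), Hsu and Pajic (2025) add an unknown safety constraint that must hold throughout learning. They observe that it costs no extra communication, because each agent enforces its own constraint.

Many hazards of a team are joint, however: vehicles must keep their distance, and machines must not overload a shared supply. A central coordinator can enforce such constraints (Zibaie et al., 2025). Without one, agents hold different data and change plans at different times, and a mixture of two safe plans may be unsafe. A team can avoid this by freezing its plan between $R$ synchronizations. It then faces a batched bandit, with regret of order $K^{1/(2-2^{-R})}$ (Perchet et al., 2016; Gao et al., 2019). Yet for collisions in multi-armed bandits, $\tilde O(\sqrt K)$ regret is possible with no communication at all (Bubeck and Budzinski, 2020; Bubeck et al., 2021; Liu and Sellke, 2022). This contrast leads to our question: **How much communication does a given joint safety constraint require?**

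We answer it for identical agents with shared randomness and known symmetric constraints, using an algorithm that we call Tacit-LSVI.

- For constraints on the first action, such as the choice of a route, we find the optimal exponent of $K$ for every constraint, every choice of first-step features and every number of scheduled synchronizations (Theorem 4.3). The collision rate and the batched rate are the two ends of an infinite hierarchy (Theorem 4.4).
- For resource constraints at every step, where an agent can always idle, the hierarchy collapses. If the dimension and horizon are large enough, *any* coupling raises the worst-case regret without communication from $\sqrt K$ to $K^{3/4}$ (Theorem 4.5).
- One synchronization triggered by the agents gives $\tilde O(\sqrt K)$ regret in both settings, even when no fixed number of scheduled ones does (Theorem 4.6).

The constants in our matching bounds depend on the constraint and can be very large. We make no claim of computational efficiency.

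Several of our tools have precedents. Bubeck et al. (2021) use random thresholds and a tree in which neighboring nodes are compatible, and Liu and Sellke (2022) prove lower bounds across several scales. Shared random rounding is standard in replicable learning (Impagliazzo et al., 2022), and reading information from silence goes back at least to Lamport (1984). The new ingredients are the face game, a protocol that turns the team's strategies in this game into safe algorithms, and an argument that turns safe algorithms back into strategies.

**Notations** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. For a distribution $p$ over actions, $pf=\sum_ap(a)f(a)$. Total variation distance is $\mathrm{TV}$. Two $M$-tuples are *adjacent* if they differ in at most one coordinate, and the *components* of a set of tuples refer to this adjacency. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log K$.

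## 2. Problem Formulation

There are $M\ge2$ agents. Each plays $K$ episodes in its own independent copy of one MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$. The action set is finite, the states are arranged in layers, and every episode starts at $s_1$. The kernel $\mathbb P_h$, reward $r_h\in[0,1]$ and cost $c_h\in[0,1]$ are unknown.

Before episode $k$, agent $m$ selects a randomized Markov policy $\pi_m^k$. It observes its own states, rewards and noisy costs $z=c_h(s,a)+\epsilon$, and nothing about the other agents. The agents know their indices, $K$ and the episode number, and they share a random seed.

**Safety Constraints** The individual constraint is that of Hsu and Pajic (2025):

$$\mathbb E_{a\sim\pi^k_{m,h}(s)}\,c_h(s,a)\le\vartheta\quad\text{for all }s,h. \tag{2.1}$$

The joint constraint is known and is invariant under permutations of the agents. We consider two kinds, and describe each by a finite set $\mathcal U$ of *missions* and a nonempty set $\mathcal C\subseteq\mathcal U^M$ of safe *profiles*.

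- A *departure constraint* requires the agents' first actions to lie in $\mathcal C\subseteq\mathcal A^M$. A mission is a first action.
- Under a *running constraint*, each state-action pair has a known label in $\Sigma=\{0,\dots,n\}$, $n\ge1$, naming the resource it uses. At every step the agents' labels must lie in $\mathcal Z\subseteq\Sigma^M$. Label $0$ means idling: $\mathcal Z$ is closed under replacing a coordinate by $0$, and it contains $(l,0,\dots,0)$ for each $l$. A mission reserves label sets $(A_h)_{h\in[H]}$ with $0\in A_h\subseteq\Sigma$. A profile is in $\mathcal C$ if $\prod_mA_{m,h}\subseteq\mathcal Z$ for all $h$.

An algorithm is *safe* if, on every instance, with probability at least $1-1/K$ it never violates either constraint.

**Value Functions and Optimal Policies** Let $v(u)$ be the best value of a policy that satisfies (2.1) and keeps to mission $u$. For a profile $\mathbf u$, put

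$$W(\mathbf u)=\sum_mv(u_m),\qquad W^\star=\max_{\mathbf u\in\mathcal C}W(\mathbf u),\qquad \mathrm{gap}(\mathbf u)=W^\star-W(\mathbf u).$$

Reserving labels in advance loses nothing among local policies. Their trajectories are independent, so almost-sure safety forces the labels they use to form a product inside $\mathcal Z$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(W^\star-\sum_mV_1^{\pi_m^k}(s_1)\Big).$$

**Communication** A *synchronization* takes place between episodes and lets all agents exchange anything. It is *scheduled* if its time is fixed before learning, possibly using the seed. It is *triggered* if any agent may call it after any episode, as in Hsu and Pajic (2025). Simultaneous calls count as one. We write $\mathfrak R_R(K)$ for the minimax expected regret of safe algorithms with $R$ scheduled synchronizations.

## 3. Tacit-LSVI

We first explain how agents change missions between synchronizations. We then specify the procedure for linear MDPs.

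### 3.1. Algorithm Interpretation

Each agent keeps a separate local learner for each mission. After $j$ episodes on mission $u$, the learner provides an estimate $\hat v(u)$ with error at most $\beta/\sqrt j$, where $\beta\ge H$ is given in Section 3.2.

**Schedules** A *schedule* is a list of $B$ profiles in $\mathcal C$. It is played in *cycles* of $BM$ episodes, in which each profile is used once in each of its $M$ cyclic shifts. By symmetry, shifts are safe and have the same gap. In one cycle every agent plays every mission of the schedule.

**Plans** A *plan* is a tree of height $J$, known to all agents, with the following data.

- Each node has a schedule.
- Each inner node has a partition of $\mathbb R^E$ into cells, one for each child. Here $E$ is the set of missions whose values are estimated by playing its schedule.
- Each edge has a *route* for each of the $B$ places in the list. A route is a sequence of successively adjacent profiles in $\mathcal C$, numbered $0,\dots,L$, from the parent's profile to the child's.

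The *margin* $\rho(y)$ of $y\in\mathbb R^E$ is its $\ell_\infty$-distance to the complement of its cell, capped at $H$. This function is 1-Lipschitz.

> **Algorithm 1** One phase of Tacit-LSVI, run by each agent without communication
>
> 1. Start at the root and set $\tau_0=0$.
> 2. For $j=1,\dots,J$:
>    - Play the current schedule until the end of the first cycle $t\ge\max\{1,4\tau_{j-1}\}$ at which $\rho(\hat v)\sqrt t\ge16L\beta$.
>    - Set $\tau_j=t$ and select the child whose cell contains $\hat v$.
>    - In cycles $t=\tau_j+1,\dots,2\tau_j$, use profile number $\lceil L(t/\tau_j-1)\rceil$ of each route.
>    - Move to the child.
> 3. Play the schedule of the leaf.
>
> The agent stops, wherever it is, when the phase ends.

The stopping rule has two effects. All agents select the same child, and their stopping times agree up to a small relative error. Each agent then walks the route at a speed set by its own stopping time, so no agent gets more than one move ahead of another.

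### 3.2. Instantiation in the Linear Function Class

**Definition 3.1 (Linear MDP; Jin et al., 2020; Amani et al., 2021)** *For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, we have $\mathbb P_h=\langle\phi,\mu_h\rangle$, $r_h=\langle\phi,\theta_h\rangle$ and $c_h=\langle\phi,\gamma_h\rangle$.*

**Assumption 3.2 (Known safe actions)** *For a known $0<\Delta\le\vartheta$, each state has a known action $a_0(s)$ of cost at most $\vartheta-\Delta$. Under a running constraint it has label $0$. Under a departure constraint every first action has cost at most $\vartheta-\Delta$, and we take $a_0(s_1)$ to be the current mission.*

**Local learners** For large absolute constants $c_1,c_2$, set

$$\kappa=1+\frac{2H}\Delta,\qquad \iota=\log\big(2dHMK\kappa|\mathcal U|(1+\sigma)\big),$$

$$\alpha=c_1(H+\sigma)d\sqrt\iota,\qquad\beta=c_2\kappa H\alpha\sqrt{d\iota},$$

where $\sigma$ is the noise level in Assumption 4.1.

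A learner is attached to a set $U$ of missions and uses only its own episodes. The set $U$ is a singleton, except for one use of $U=\mathcal U$ in Section 4.4. From its data at step $h$, the learner forms $\Lambda_h=I+\sum\phi\phi^\top$ and the bonus $b_h=\alpha\|\phi\|_{\Lambda_h^{-1}}$. Let $\hat c_h$ and $\hat{\mathbb B}_hV$ be the ridge regression fits to the targets $z$ and $r_h+V(s')$.

Put $\bar c_h=\hat c_h+b_h$, capped at $\vartheta-\Delta$ on $a_0(s)$. Let $\mathcal D_h^u(s)$ be the set of distributions $p$ on the actions allowed by $u$ that satisfy $p\bar c_h(s,\cdot)\le\vartheta$. With $\mathrm{clip}$ denoting projection on $[0,H]$, and with terminal values zero, compute

$$\overline Q_h^u=\mathrm{clip}\big(\hat{\mathbb B}_h\overline V^u_{h+1}+b_h\big)+\frac{2H}\Delta b_h,\qquad \overline V_h^u=\min\Big\{H,\max_{p\in\mathcal D^u_h}p\overline Q^u_h\Big\},$$

$$\underline Q_h^u=\mathrm{clip}\big(\hat{\mathbb B}_h\underline V^u_{h+1}-b_h\big),\qquad \underline V_h^u=\max_{p\in\mathcal D_h^u}p\underline Q^u_h.$$

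The learner selects the $u\in U$ that maximizes $\overline V_1^u(s_1)-\underline V_1^u(s_1)$ and plays the maximizers in the definition of $\overline V^u$. Its estimate $\hat v(u)$ is the smallest $\overline V_1^u(s_1)$ computed so far. The enlarged bonus follows Amani et al. (2021), and the paired bounds follow Dann et al. (2019).

**The face game** Put $x(u)=\phi(s_1,u)$ for departure constraints, and let $x(u)$ be the indicator vector of $u$ for running constraints. In both cases $v(u)$ is linear in $x(u)$. Hence $W(\mathbf u)$ is linear in $\psi(\mathbf u)=\sum_mx(u_m)$.

A *face* is a set of the form $\arg\max_{\mathbf u\in\mathcal C}\langle\psi(\mathbf u),w\rangle$. Faces correspond to the nonempty faces of the polytope $\mathrm{conv}\,\psi(\mathcal C)$. In particular, $\mathcal C$ is a face, nonempty intersections of faces are faces, and every nonempty $S\subseteq\mathcal C$ lies in a smallest face, denoted $\mathrm{face}(S)$.

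**Definition 3.3 (Depth)** *In the game from a face $F_0$, the team first picks a component $G_0$ of $F_0$. In round $j\ge1$, Nature names a face $F_j\subseteq F_{j-1}$. The team loses if $F_j\cap G_{j-1}=\emptyset$. Otherwise it picks a component $G_j$ of $F_j$ contained in $G_{j-1}$. Let $D(F_0)$ be the least number of rounds in which Nature can force a loss, or $\infty$ if it cannot. Set*

$$D=D(\mathcal C),\qquad D_*=\min_{F\text{ a face}}D(F).$$

Informally, a face collects the profiles that look tied at some accuracy, and a component collects those among which the team can move cheaply in silence. Since Nature may open with any face,

$$D_*\le D\le D_*+1. \tag{3.1}$$

**The face plan** For $G\subseteq\mathcal C$ and a vector $y$ indexed by the missions occurring in $G$, let

$$\mathrm{Top}(G,y,\varepsilon)=\Big\{\mathbf u\in G:\sum_my(u_m)\ge\max_{\mathbf u'\in G}\sum_my(u'_m)-2M\varepsilon\Big\}.$$

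Take a face $F_0$, an integer $0\le J<D(F_0)$, and numbers $\varepsilon\le H$ and $q\le1/4$. By backward induction, the team has a strategy that lasts $J$ rounds from $F_0$. We define $\mathrm{Plan}(F_0,J,\varepsilon,q)$, with $B=L=|\mathcal C|$, as follows.

- A node at depth $j$ carries a pair $(F_j,G_j)$. Its schedule lists $G_j$, with repetitions.
- A node at depth $j-1$ uses a grid of cubes of side $\varepsilon_j=\varepsilon q^j$, shifted uniformly at random using the seed. The cube with center $y$ leads to $F_j=\mathrm{face}(\mathrm{Top}(G_{j-1},y,\varepsilon_j))$.
- For $j<J$, the set $G_j$ is the component chosen by the strategy. At a leaf, $G_J=F_J\cap G_{J-1}$, or $G_0=F_0$ if $J=0$.
- Routes into depth $j$ stay inside the connected set $G_{j-1}$.

**Communication cost** If $D=\infty$, the agents run $\mathrm{Plan}(\mathcal C,\lceil\log_2K\rceil,H,1/4)$ and never communicate. Otherwise set $D_0=D$, $D_i=D_*$ for $i\ge1$, $N_{-1}=1$, and

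$$N_i=(D+1)(D_*+1)^i,\qquad\Gamma=K^{\frac12+\frac1{2N_R-2}},\qquad T_i=\Gamma^{2-2/N_{i-1}},\qquad q_i=\Gamma^{-1/N_i}.$$

Then $T_0=1$ and $T_{R+1}=K$, and for $0\le i\le R$,

$$\sqrt{T_{i+1}}/q_i=\Gamma,\qquad q_i^{D_i}=\sqrt{T_i/T_{i+1}}. \tag{3.2}$$

Phase $i\in\{0,\dots,R\}$ ends with episode $\lfloor T_{i+1}\rfloor$. It runs a face plan with $J=D_i-1$, $q=q_i$ and fresh shifts. Phase $0$ uses $F_0=\mathcal C$ and $\varepsilon=H$.

Suppose that a phase $i<R$ contains $t$ full cycles. At its end, agent 1 takes the node $(F,G)$ whose schedule it played longest and broadcasts $\mathrm{face}(\mathrm{Top}(G,\hat v,\varepsilon))$, where $\varepsilon=\beta\sqrt{8/t}$. This face and this $\varepsilon$ start the next phase. Thus the algorithm sends $R$ messages, each of length independent of $K$.

## 4. Theoretical Analysis

**Assumption 4.1 (Noise)** *The cost noise is conditionally centered and $\sigma$-sub-Gaussian.*

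**Assumption 4.2 (Boundedness)** *We have $\|\phi\|\le1$. The vectors $\theta_h$, $\gamma_h$ and $\int f\,d\mu_h$, for all $f:\mathcal S\to[0,1]$, have norm at most $\sqrt d$.*

An *instance* is a linear MDP satisfying Assumptions 3.2, 4.1 and 4.2. Unless stated otherwise, $K$ is large and implied constants may depend on all fixed parameters, including the constraint and $R$.

**Theorem 4.3 (Regret under departure constraints)** *Fix $H\ge2$, $R\ge0$, a departure constraint $\mathcal C$, and the first-step features of some instance, with $\psi$ not constant on $\mathcal C$. Take the worst case over instances with these first-step features. If $D<\infty$, then*

$$\Omega(\Gamma)\le\mathfrak R_R(K)\le O(\Gamma\log K),\qquad \Gamma=K^{\frac12+\frac1{2(D+1)(D_*+1)^R-2}}.$$

*If $D=\infty$, then $\Omega(\sqrt K)\le\mathfrak R_R(K)\le O(\sqrt K\log^2K)$. Tacit-LSVI attains the upper bounds.*

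**Theorem 4.4 (Every depth occurs)** *Every pair of positive integers $(D,D_*)$ satisfying (3.1) arises from a departure constraint with $M=2$ and $d=D+1$.*

**Theorem 4.5 (Regret under running constraints)** *Fix a running constraint $\mathcal Z$, $R\ge0$, $H\ge4$ and $d\ge2n(n+1)$. Take the worst case over instances, including their known features and labels. Then*

$$\mathfrak R_R(K)=\begin{cases}\tilde\Theta(\sqrt K)&\text{if }\mathcal Z=\Sigma^M,\\[2pt] \tilde\Theta\big(K^{\frac12+\frac1{6\cdot2^R-2}}\big)&\text{otherwise.}\end{cases}$$

*Moreover, for all $d,H,K$, we have $\mathfrak R_0(K)\le CM^{9/4}H\sqrt{n\beta}\,K^{3/4}$ with an absolute constant $C$.*

Since $\log_2|\mathcal U|=nH$, the last bound is polynomial in all parameters.

**Theorem 4.6 (One triggered synchronization)** *Let $d_0=d$ for departure constraints and $d_0=2^{nH}$ for running constraints. For $K\ge2$, there is a safe algorithm that uses at most one triggered synchronization and has expected regret at most $C\beta d_0^2M^{3/2}\sqrt K\log K$, with an absolute constant $C$.*

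**Remark 4.7** Let two agents choose among four lanes with indicator features. Three natural constraints behave differently.

| Constraint | $(D,D_*)$ | $R=0$ | $R=1$ | One triggered |
|---|---|---|---|---|
| Different lanes | $(\infty,\infty)$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ |
| Lane numbers differ by at least 2 | $(2,1)$ | $K^{3/4}$ | $K^{3/5}$ | $K^{1/2}$ |
| Same lane | $(1,1)$ | $K$ | $K^{2/3}$ | $K^{1/2}$ |

The first row has the rate of Bubeck et al. (2021), and the last has the batched rates. In general, the exponents without communication are exactly $1,\frac34,\frac23,\frac58,\dots$ and their limit $\frac12$.

The proofs use four lemmas.

**Lemma 4.8 (Local learners)** *There is an event $\mathcal E$ of probability at least $1-1/K$ on which the following holds for every learner and all $j\le K$. Its policies satisfy (2.1). After $j$ episodes, $|\hat v(u)-v(u)|\le\beta/\sqrt j$ for all $u\in U$. Its missions $u^i$ and policies $\pi^i$ satisfy $\sum_{i\le j}\big(v(u^i)-V_1^{\pi^i}(s_1)\big)\le\beta\sqrt j$.*

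*Proof.* We use two facts from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\phi_i$ be predictable with norm at most 1, let $\eta_i$ be conditionally $\sigma'$-sub-Gaussian, and put $\Lambda_j=I+\sum_{i\le j}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $j\le K$,

$$\Big\|\sum_{i\le j}\phi_i\eta_i\Big\|_{\Lambda_j^{-1}}^2\le\sigma'^2\Big(d\log(1+K)+2\log\frac1\delta\Big),\qquad \sum_{i\le j}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2d\log(1+K). \tag{4.1}$$

Union bounds over steps and over the $M(|\mathcal U|+1)$ learners require only $\log(1/\delta)=O(\iota)$.

*Concentration.* By (4.1), the coefficient vector $\hat\gamma_h$ of $\hat c_h$ satisfies $\|\hat\gamma_h-\gamma_h\|_{\Lambda_h}\le\alpha$. Hence $c_h\le\bar c_h\le c_h+2b_h$, which proves (2.1), and $\|\hat\gamma_h\|\le2\alpha$.

A cover of the value functions must account for the estimated feasible set, as Roknilamouki et al. (2025) point out. Given $u$, each of $\overline V_h^u$ and $\underline V_h^u$ is determined by three objects: a regression vector of norm at most $2HK$, the vector $\hat\gamma_h$, and the matrix $\Lambda_h^{-1/2}$.

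Perturb each object by at most $\eta$. The $Q$-function, which lies in $[0,\kappa\alpha]$, changes by at most $2\kappa\alpha\eta$, and $\bar c_h$ changes by at most $2\alpha\eta$. Mixing in $a_0(s)$ with weight at most $2\alpha\eta/\Delta$ restores feasibility. So the value function changes by $O(\kappa^2\alpha^2\eta)$, and the class has a $1/K$-net of log-size $O(d^2(\iota+\log c_1))$.

Apply (4.1) on this net. Discretization adds at most $2$, and the ridge bias adds at most $2H\sqrt d$. For large $c_1$, every value function $V$ used by the learner therefore satisfies

$$|\hat{\mathbb B}_hV-r_h-\mathbb P_hV|\le b_h. \tag{4.2}$$

*Bracketing.* Let $V_h^u$ and $Q_h^u$ be the optimal functions for mission $u$ under (2.1). We show $\underline V_h^u\le V_h^u\le\overline V_h^u$ by backward induction. The lower bound follows from (4.2) and $c_h\le\bar c_h$.

For the upper bound, let $p$ be optimal at $s$. Put $\lambda=2pb_h/(\Delta+2pb_h)$, and let $p'$ mix $p$ with $a_0(s)$, giving the latter weight $\lambda$. Then

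$$p'\bar c_h\le(1-\lambda)(\vartheta+2pb_h)+\lambda(\vartheta-\Delta)=\vartheta,\qquad p'b_h\ge(1-\lambda)pb_h=\lambda\Delta/2.$$

So $p'\in\mathcal D_h^u(s)$, and $p'\overline Q^u_h\ge p'Q^u_h+\lambda H\ge pQ^u_h$.

*Summation.* Unrolling (4.2) along the played policy $\pi$ bounds both $\overline V_1^u-\underline V_1^u$ and $\overline V_1^u-V_1^\pi$ by $(3+\kappa)\,\mathbb E_\pi\sum_hb_h$. By the second part of (4.1), Cauchy–Schwarz and the Azuma–Hoeffding inequality, these bounds sum to $O(\kappa\alpha H\sqrt{dj\iota})\le\beta\sqrt j$ over $j$ episodes. This gives the regret claim. It also shows that in one of those episodes the widest bracket over $U$ has length at most $\beta/\sqrt j$, which gives the estimation claim. ∎

Suppose that each agent uses at most $n_0$ singleton learners, and let $\mathbf u^k$ be the profile in episode $k$. On $\mathcal E$, Cauchy–Schwarz gives

$$\mathrm{Regret}(K)\le\sum_k\mathrm{gap}(\mathbf u^k)+M\beta\sqrt{n_0K}. \tag{4.3}$$

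The complement of $\mathcal E$ adds at most $MH$ to the expected regret.

**Lemma 4.9 (Near-optimal faces)** *There is a constant $\chi\ge M$, depending only on $\mathcal C$ and $x$, with the following property. Suppose that $G\subseteq\mathcal C$ contains an optimal profile and $|y-v|\le\varepsilon$ on its missions. Then $S=\mathrm{Top}(G,y,\varepsilon)$ contains that profile, gaps on $S$ are at most $4M\varepsilon$, and gaps on $\mathrm{face}(S)$ are at most $\chi\varepsilon$.*

*Proof.* Replacing $v$ by $y$ changes $W$ by at most $M\varepsilon$ on $G$. This proves the two claims about $S$.

The barycenter of $\psi(S)$ lies in the relative interior of $\mathrm{conv}\,\psi(\mathrm{face}(S))$. For each $\mathbf u\in\mathrm{face}(S)$, it is therefore a convex combination of points of $\psi(\mathcal C)$ in which $\psi(\mathbf u)$ has some weight $\lambda(S,\mathbf u)>0$. The gap is a nonnegative affine function of $\psi$ on $\mathcal C$, so $\mathrm{gap}(\mathbf u)\le4M\varepsilon/\lambda(S,\mathbf u)$. There are finitely many pairs $(S,\mathbf u)$. ∎

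The *true branch* of a plan is the branch whose cells contain $v$. Let $\rho_1,\dots,\rho_J$ be the margins of $v$ along it.

**Lemma 4.10 (Silent agreement)** *Suppose that a random plan satisfies $\Pr(\rho_j\le y)\le y/\zeta_j$ for all $y\ge0$, where $\zeta_{j+1}\le\zeta_j/4$. On $\mathcal E$, a phase of $T$ episodes splits into stages $1,\dots,J+1$, some possibly empty, with two properties.*

1. *Up to a cyclic shift, each profile played in stage $j\le J$ lies on a route of the $j$-th edge of the true branch. Each profile played in stage $J+1$ lies in the schedule of its leaf.*
2. *The length of stage $j\le J$ is at most a function $Y_j$ of the margins, with $\mathbb EY_j\le128L\beta\sqrt{BMT}/\zeta_j$.*

*Proof.* To define all stopping times, imagine that the phase continues past its end with exact estimates. Put $\beta'=\sqrt2\beta$ and $\lambda=16L\beta/\beta'\ge11L$.

Suppose that agent $m$ is at depth $j-1$ of the true branch. At a cycle $t\ge4\tau_{m,j-1}$ it has played the current schedule at least $t/2$ times, so $\|\hat v-v\|_\infty\le\beta'/\sqrt t$ on $E$. When it stops, its margin exceeds this error. It therefore selects the true child.

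Since the margin is 1-Lipschitz,

$$\max\{4\tau_{m,j-1},t_-\}\le\tau_{m,j}\le\max\{4\tau_{m,j-1},t_+\},$$

where $t_-=(\lambda-1)^2\beta'^2/\rho_j^2$ and $t_+=\lceil(\lambda+1)^2\beta'^2/\rho_j^2\rceil$. As $\rho_j\le H\le\beta'$,

$$\frac{t_+}{t_-}\le1+\frac{4\lambda+1}{(\lambda-1)^2}\le1+\frac1{2L},\qquad t_+\le\frac{2(16L\beta)^2}{\rho_j^2}.$$

By induction on $j$, the times $\tau_{m,j}$ of any two agents differ by a factor of at most $1+1/(2L)$.

Let $\bar\tau_j=\max_m\tau_{m,j}$, and let stage $j$ consist of the cycles in $(2\bar\tau_{j-1},2\bar\tau_j]$. Stage $J+1$ is the remainder. During stage $j$, every agent has completed edge $j-1$. No agent has begun edge $j+1$, because $\tau_{m,j+1}\ge4\tau_{m,j}\ge2\bar\tau_j$.

For two stopping times $\tau\le\tau'$ and a cycle $t\le2\tau'$,

$$Lt/\tau-Lt/\tau'=L(t/\tau')(\tau'/\tau-1)\le1.$$

For $t>2\tau'$, both agents are at the end of the route. Hence all agents occupy at most two consecutive route positions. The corresponding profiles differ in at most one coordinate, so the team plays one of them. This proves property 1.

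Finally, $\bar\tau_j\le\max_{i\le j}4^{j-i}\cdot2(16L\beta)^2/\rho_i^2$. We may thus take

$$Y_j=\sum_{i\le j}\min\{T,Z_i^2/\rho_i^2\},\qquad Z_i=2^{j-i}\cdot32L\beta\sqrt{BM}.$$

The $i$-th term has mean at most $\int_0^T\Pr(\rho_i\le Z_i/\sqrt y)\,dy\le2Z_i\sqrt T/\zeta_i$. Summing with $\zeta_i\ge4^{j-i}\zeta_j$ proves property 2. ∎

**Lemma 4.11 (Independent agents occupy one component)** *Let $P$ be a product distribution on $\mathcal U^M$ and let $\eta=1/(4M+4)$. If $P(F)\ge1-\eta$, then some component of $F$ has probability at least $3/4$.*

*Proof.* Draw two independent profiles from $P$, and change the first into the second one coordinate at a time. Each of the $M+1$ profiles visited has law $P$. With probability at least $3/4$, they all lie in $F$, and then the two samples lie in the same component. Thus $\max_GP(G)\ge\sum_GP(G)^2\ge3/4$, where $G$ ranges over the components. ∎

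### 4.1. Proof of the Upper Bounds in Theorem 4.3

This argument applies to both kinds of constraint. Call a face *$\varepsilon$-good* if it contains an optimal profile and its gaps are at most $\chi\varepsilon$. The face $\mathcal C$ is $H$-good.

**One phase.** Consider $\mathrm{Plan}(F_0,J,\varepsilon,q)$ with $F_0$ $\varepsilon$-good. We claim that along the true branch, $F_j$ is $\varepsilon_j$-good and $G_j$ contains an optimal profile.

Suppose that $F_j$ is $\varepsilon_j$-good and $j<J$. The optimal profiles in $F_j$ form a face, which Nature could name next. The team survives that round, so $G_j$ contains an optimal profile. By Lemma 4.9, $F_{j+1}$ is $\varepsilon_{j+1}$-good and contains the same profile. If $j+1=J$, that profile lies in $G_J=F_J\cap G_{J-1}$. The case $J=0$ is immediate, and the claim follows.

A union bound over coordinates shows that the shifted grids satisfy Lemma 4.10 with $\zeta_j=\varepsilon_j/(2|\mathcal U|)$. On $\mathcal E$, all profiles played are therefore safe, and those in stage $j$ have gap at most $\chi\varepsilon_{j-1}$. The expected sum of gaps on $\mathcal E$ over $T$ episodes is at most

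$$\sum_{j=1}^J\chi\varepsilon_{j-1}\mathbb EY_j+\chi\varepsilon_JT=O\big(J\beta\sqrt T/q+\varepsilon q^JT\big). \tag{4.4}$$

If $D=\infty$, the result follows from (4.3), (4.4) and $\beta=O(\log K)$.

**Successive phases.** Now let $D<\infty$, and consider a phase with $t$ full cycles. For agent 1, let $j$ be the largest index with $\tau_j\le t/4$. Put $t'=\min\{t,\tau_{j+1}\}$, where $\tau_{J+1}=\infty$. The agent plays the schedule of node $j$ for $t'-2\tau_j\ge t'/2\ge t/8$ cycles.

The node it played longest therefore has estimation error at most $\beta\sqrt{8/t}$, and its set $G$ contains an optimal profile. By Lemma 4.9, the broadcast face is $\beta\sqrt{8/t}$-good.

By induction, phase $i$ starts from an $\varepsilon$-good face with $\varepsilon=O(\beta/\sqrt{T_i})$. For large $K$ we have $\varepsilon\le H$ and $q_i\le1/4$. The starting face has depth at least $D_i$, so the plan exists, and its shifts are independent of that face. By (4.4) and (3.2), the phase contributes

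$$O\Big(\beta\sqrt{T_{i+1}}/q_i+\beta\,T_i^{-1/2}q_i^{D_i-1}T_{i+1}\Big)=O(\beta\Gamma).$$

Summing over the $R+1$ phases and applying (4.3) completes the proof. ∎

### 4.2. Proof of the Lower Bounds in Theorem 4.3

**Step 1: the instances.** Take $\bar\mu=\mu_1(\mathcal S)$ from any instance with the given features. Then $\langle x(u),\bar\mu\rangle=1$ for all $u$, and $\|\bar\mu\|\le\sqrt d$. Since the features are not all equal, $d\ge2$.

The second layer has two states $s_\pm$ with indicator features. State $s_+$ gives reward 1, and all other rewards, costs and noises are zero. For $\|\theta\|\le1/4$, set $\mu_1(s_\pm)=\bar\mu/2\pm\theta$. Any later layers have one state each. This defines an instance with the following properties, which are all that the remaining steps use.

- Every policy is a mixture of finitely many missions, and mission $u$ has value $\frac12+\langle x(u),\theta\rangle$.
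- The parameter affects an episode only through one observed coin, with bias $\frac12+\langle f,\theta\rangle$. Here $\|f\|\le1$, and $f$ is determined by the earlier part of the episode.
- A safe algorithm selects a profile outside $\mathcal C$ in $O(1)$ episodes in expectation.

Include all of the algorithm's randomness, also its draws of missions, in the seed. For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most $16/3$ times the squared difference. By the chain rule and Pinsker's inequality, given the seed and any history, the laws of the next $T$ episodes satisfy

$$\mathrm{TV}\le2\sqrt{MT}\,\|\theta-\theta'\|. \tag{4.5}$$

Define a nonnegative loss that equals the gap on $\mathcal C$ and equals a penalty $\Pi\ge1$ outside $\mathcal C$. The expected regret is at least the expected total loss minus $O(\Pi)$.

First take $\Pi=1$, and choose $w$ so that $\langle\psi,w\rangle$ is not constant on $\mathcal C$. The losses of any profile at $\theta=\pm w/\sqrt K$ sum to $\Omega(1/\sqrt K)$. If $\|w\|$ is a small constant, (4.5) puts the two laws within distance $1/2$. One of the two instances therefore has regret $\Omega(\sqrt K)$. This settles $D=\infty$. From now on $D<\infty$ and $\Pi=1/q_0\le\sqrt\Gamma$.

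**Step 2: a prior for each window.** Let window $i\in\{0,\dots,R\}$ consist of the episodes of phase $i$ in Section 3.2. For large $K$ it has at least $T_{i+1}/2$ episodes.

For every face $F$, fix a vector $w_F$ of norm at most $1/8$ whose set of maximizers is $F$. Choose $g\in(0,1]$ so that, for every $F$, all profiles in $\mathcal C\setminus F$ have gap at least $g$ under $w_F$.

Fix $i$. Let $F_0=\mathcal C$ if $i=0$, and otherwise let $F_0$ be a face of depth $D_*$. In either case $D(F_0)=D_i$. For a small constant $c_0\le1/D$ and each chain of faces $F_0\supseteq\dots\supseteq F_j$ with $0\le j\le D_i$, put

$$\delta_j=c_0T_i^{-1/2}q_i^{\,j-1},\qquad\theta^{(j)}=w_{F_0}+\sum_{l=1}^j\delta_lw_{F_l}.$$

Call these points *corners*. Their number does not grow with $K$, and their norms are at most $1/4$. The prior $\nu_i$ is the equal mixture, over all chains, of the point mass at $\theta^{(j)}$ and, for $j\ge1$, the uniform law on $[\theta^{(j-1)},\theta^{(j)}]$.

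At $\theta^{(j)}$, and on each segment $[\theta^{(j)},\theta^{(j+1)}]$,

$$\text{every profile outside }F_j\text{ has loss at least }g\delta_j. \tag{4.6}$$

For safe profiles, this holds because the faces of a chain have a common element, so the gaps under their vectors add. When $j=0$ and $i\ge1$, we also use $\delta_0\le1$, which follows from $T_i^{-1/2}\le\Gamma^{-1/2}\le q_i$. When $j=i=0$, no safe profile lies outside $F_0$. For unsafe profiles, (4.6) holds because $\delta_j\le\Pi$.

By (3.2), the smallest scale is

$$\delta_{D_i}=\frac{c_0}{q_i\sqrt{T_{i+1}}}=\frac{c_0\Gamma}{T_{i+1}}. \tag{4.7}$$

**Step 3: the algorithm plays the face game.** Fix the seed. There are $R$ synchronizations and $R+1$ windows, so some window $i$ has no synchronization between two of its episodes. Fix the team's entire history $\mathcal H$ before this window, and fix one episode in it.

Let $P_\theta$ be the conditional law of the profile in this episode. Each agent's mission is now a function of its own observations within the window, so $P_\theta$ is a product distribution. Say that $\theta$ *leaks from* $F$ if $P_\theta(F)<1-\eta$, with $\eta$ as in Lemma 4.11. We claim that for some chain, at least one of the following holds:

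- **(a)** the corner $\theta^{(j)}$ leaks from $F_j$;
- **(b)** some point of $[\theta^{(j-1)},\theta^{(j)}]$ leaks from $F_{j-1}$.

Suppose not. For each chain, Lemma 4.11 gives a unique component $G_j$ of $F_j$ with probability at least $3/4$ at $\theta^{(j)}$. It also gives such a component of $F_{j-1}$ at every point of $[\theta^{(j-1)},\theta^{(j)}]$. Since $P_\theta$ is continuous, that component is $G_{j-1}$ along the whole segment.

At $\theta^{(j)}$, both $G_{j-1}$ and $G_j$ thus have probability at least $3/4$, so they intersect. As $G_j$ is a connected subset of $F_{j-1}$, it lies inside $G_{j-1}$. These choices form a strategy that lasts $D_i$ rounds from $F_0$, contradicting $D(F_0)=D_i$.

In case (a), (4.6) and (4.7) give expected loss at least $\eta g\delta_j=\Omega(\Gamma/T_{i+1})$ at the corner.

In case (b), the segment has length at most $\delta_j$. By (4.5), the probability of lying outside $F_{j-1}$ is at least $\eta/2$ on a fraction

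$$\min\Big\{1,\frac{\eta}{4\delta_j\sqrt{MT_{i+1}}}\Big\}=\Omega\Big(\frac1{\delta_j\sqrt{T_{i+1}}}\Big)$$

of the segment, where the estimate uses (4.7). By (4.6), the mean loss on the segment is

$$\Omega\Big(\frac{\delta_{j-1}}{\delta_j\sqrt{T_{i+1}}}\Big)=\Omega\Big(\frac{\Gamma}{T_{i+1}}\Big).$$

In both cases, the conditional expected loss averaged over $\theta\sim\nu_i$ is $\Omega(\Gamma/T_{i+1})$, uniformly in the seed, the history and the episode.

**Step 4: removing the conditioning.** Given the seed, the probability $p_\theta(\mathcal H)$ is a constant times a product of positive affine functions of $\theta$. It is therefore log-concave, and its minimum on a segment is attained at an endpoint. On the support of $\nu_i$,

$$p_\theta(\mathcal H)\ge\underline p(\mathcal H):=\min_{\theta'\text{ a corner}}p_{\theta'}(\mathcal H).$$

All corners lie within $Dc_0T_i^{-1/2}$ of $\theta^{(0)}$, and $\mathcal H$ covers at most $T_i$ episodes. If $c_0$ is small enough, (4.5) gives

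$$\sum_{\mathcal H}\underline p(\mathcal H)\ge1-\sum_{\theta'\text{ a corner}}\mathrm{TV}(p_{\theta'},p_{\theta^{(0)}})\ge\frac12.$$

Multiply the bound of Step 3 by $\underline p(\mathcal H)$, and sum over histories and over the episodes of the window. The total expected loss under $\nu_i$ is $\Omega(\Gamma)$.

Under the equal mixture of $\nu_0,\dots,\nu_R$, the loss is therefore $\Omega(\Gamma)$ for every seed. Averaging over the seed, some instance has expected regret $\Omega(\Gamma)-O(\sqrt\Gamma)=\Omega(\Gamma)$. ∎

### 4.3. Proof of Theorem 4.4

**Encoding words.** Let $z_1,\dots,z_\ell$ be a word whose letters lie in the probability simplex of $\mathbb R^d$. Take missions $0,\dots,\ell$, and require the two agents to choose consecutive missions. Set $x(0)=z_1$ and $x(i)=2z_i-x(i-1)$, so that $\psi(i-1,i)=2z_i$.

Under adjacency, the safe profiles form two paths, distinguished by the parity of the first agent's mission. Each path spells the word. Several words can be encoded together on disjoint sets of missions.

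Every $x(i)$ has coordinate sum 1. A common contraction toward the center of the simplex makes all of them probability vectors, which are valid features, and it leaves the faces unchanged.

**The words.** For nonempty $A\subseteq[d]$, let $z_A$ be the uniform distribution on $A$. Let $A_1,A_2,\dots$ list the nonempty proper subsets of $A$, and define

$$X_0(A)=z_A,\qquad X_k(A)=z_A\,X_{k-1}(A_1)\,z_A\,X_{k-1}(A_2)\cdots z_A.$$

In the constructions below, all vertices of the simplex occur as letters. The faces are then the sets $F_A$ of profiles whose letter is supported in $A$, and their components are maximal runs of such letters.

*Claim.* If the team holds a component $X_k(A)$ of $F_A$, it can last $k$ rounds. If $|A|=k+2$, Nature can win in $k+1$ rounds.

For the first part, the team stays where it is if Nature repeats $F_A$. If Nature names $F_{A'}$ with $A'\subsetneq A$, the team picks the block $X_{k-1}(A')$. This is a component because it is flanked by $z_A$, so induction applies.

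For the second part, if $k=0$, Nature names a singleton and wins. If $k\ge1$, it names $F_{A'}$ with $|A'|=k+1$. The team must pick either the block $X_{k-1}(A')$ or a run inside another block $X_{k-1}(A'')$. In the first case, it loses within $k$ more rounds by induction. In the second, Nature wins in the next round by naming a singleton in $A'\setminus A''$, which is nonempty. This proves the claim.

**The two families.** Let $d=k+2$. For $k\ge1$, the word $X_k([d])$ alone has $D=k+1$. The proof of the claim shows that $D(F_{A'})\le k$ when $|A'|=k+1$. Hence $D_*=k$ by (3.1).

For $k\ge0$, encode $X_k([d])$ together with a separate word $X_k(A)$ for each nonempty $A\subsetneq[d]$. Every face now has depth at least $k+1$. In the game from $\mathcal C$, a team that picks an added word loses in one round. Hence $D=D_*=k+1$. ∎

### 4.4. Proof of Theorem 4.5

**Upper bounds.** If $\mathcal Z=\Sigma^M$, every agent reserves all labels, and Lemma 4.8 gives regret $\tilde O(\sqrt K)$.

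In general, agents can switch to the idle mission one at a time, so $\mathcal C$ is connected. Hence $D\ge2$ and $D_*\ge1$. Section 4.1 then gives the stated exponent or a smaller one.

**The polynomial bound.** Use a plan with $J=B=1$ and $L=M+1$. In the root profile, one agent reserves all labels and the others idle. At the root, the agent holding the full mission runs the learner with $U=\mathcal U$. We may therefore take $E=\mathcal U$.

Draw independent unit exponential variables $\xi_{\mathbf u}$, $\mathbf u\in\mathcal C$, from the seed, as in the random partitions of Miller et al. (2013). Assign $y\in\mathbb R^{\mathcal U}$ to the profile that maximizes $\sum_my(u_m)+\varepsilon\xi_{\mathbf u}$. The child's schedule is this winning profile. The route first makes everyone idle and then assigns the winning missions one at a time.

Take $y=v$. By memorylessness, the probability that a given profile wins by more than $z$ is at least $e^{-z/\varepsilon}$ times the probability that it wins. Summing over profiles, the winner's lead is at most $z$ with probability at most $z/\varepsilon$. The margin is at least the smaller of $H$ and the lead divided by $2M$. For $\varepsilon\le H$, Lemma 4.10 thus applies with $\zeta_1=\varepsilon/(2M)$.

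The winner's expected gap is at most $\varepsilon\,\mathbb E\max_{\mathbf u}\xi_{\mathbf u}\le\varepsilon(1+\log|\mathcal C|)\le2\varepsilon MnH$. Charge $MH$ to each episode of stage 1. In stage 2, each agent uses at most $M$ singleton learners. With an absolute constant, the expected regret is

$$O\big(\beta M^{7/2}H\sqrt K/\varepsilon+\varepsilon MnHK\big).$$

Choosing $\varepsilon^2=\beta M^{5/2}/(n\sqrt K)$ gives the bound. If this $\varepsilon$ exceeds $H$, the bound exceeds $MHK$, and always playing $a_0$ attains it.

**Lower bounds.** Step 1 is idle. At each of steps 2 and 3, the agent is offered an independent uniform label in $[n]$, which it may use or decline in favor of $0$. The state at step 3 also records the label used at step 2. After using labels $(l,l')$, the agent reaches a state of reward 1 at step 4 with probability $\frac12+\theta_{ll'}$. All other rewards, costs and noises vanish. Indicator features of dimension $2n(n+1)$ make this an instance.

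For this argument, let the missions be the deterministic policies, identifying those that agree on the states they reach. Let $x(u)$ be the law of $(l,l')$ under $u$. Call a tuple $(A_m)_m$ of subsets of $[n]$ a *box* if $\prod_m(A_m\cup\{0\})\subseteq\mathcal Z$.

Let $A_m$ and $A'_m$ be the sets of nonzero labels that agent $m$ uses with positive probability at steps 2 and 3. Let $\mathcal C$ consist of the profiles for which both $(A_m)_m$ and $(A'_m)_m$ are boxes. The best value in $\mathcal C$ is $W^\star$. Any other profile violates the constraint with probability at least $n^{-2M}$, so a safe algorithm selects such profiles at most $n^{2M}$ times in expectation.

The three properties in Step 1 of Section 4.2 therefore hold, and the bound $\Omega(\sqrt K)$ follows. For $\mathcal Z\ne\Sigma^M$, it remains to find a face of depth 1. Then $D_*=1$ and $D\le2$, and Section 4.2 gives the stated lower bound.

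Give the nonzero labels weights $\omega_l>0$, set $\omega_0=0$, and let $F$ be the face defined by $w_{ll'}=\omega_l+\omega_{l'}$. We have

$$\langle x(u_m),w\rangle\le\frac1n\Big(\sum_{l\in A_m}\omega_l+\sum_{l\in A'_m}\omega_l\Big),$$

with equality exactly when the choice at step 3 ignores the record. So the profiles in $F$ correspond to pairs of boxes of maximum total weight.

Two distinct boxes of maximum weight cannot differ in only one coordinate, since their union would be a heavier box. Every component of $F$ is therefore a single profile. If $\psi$ is not constant on $F$, then $F$ contains two disjoint faces, and $D(F)=1$.

Suppose instead that $\psi$ is constant on $F$ for every positive $\omega$. Put $y_l=|\{m:l\in A_m\}|$. On $F$, for $l\in[n]$,

$$\sum_{l'}\psi_{ll'}=y_l/n,\qquad\psi_{ll}=|\{m:l\in A_m\cap A_m'\}|/n^2.$$

By the first identity, all boxes of maximum weight have the same vector $y$. There are finitely many boxes, so this vector is locally constant in $\omega$, and hence constant. Making $\omega_l$ dominant shows that $y_l\ge1$.

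Now pair a box of maximum weight with each of its permuted copies. The second identity forces $y_l\in\{0,M\}$. Thus $y_l=M$ for every $l$, which means that $\mathcal Z=\Sigma^M$. ∎

### 4.5. Proof of Theorem 4.6

**The algorithm.** Start from $S_0=\mathcal C$. In epoch $j=0,1,\dots$, choose by a fixed rule a set $E_j$ of at most $d_0$ missions occurring in $S_j$. Choose it so that the feature of every mission in $S_j$ is a combination of their features with coefficients in $[-1,1]$. A basis of maximum volume has this property (Awerbuch and Kleinberg, 2008).

Play $2^j$ cycles of a schedule of $d_0$ profiles from $S_j$ that includes these missions. On $\mathcal E$, the estimates on $E_j$ have error at most $e_j=\beta2^{-j/2}$. Draw from the seed a freshly shifted grid on $\mathbb R^{E_j}$, of side

$$\varepsilon_j=\beta\,2^{-j}\sqrt{K/M}.$$

An agent calls the synchronization if its estimate is within $e_j$ of a cell boundary.

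- If nobody calls, each agent extends the center of its cell linearly to a vector $y$ on all missions in $S_j$. It then sets $S_{j+1}=\mathrm{Top}(S_j,y,d_0\varepsilon_j)$.
- If somebody calls, agent 1 extends its own estimates linearly and broadcasts its best profile in $S_j$. The team keeps this profile for all remaining episodes.

**Safety.** Work on $\mathcal E$. If nobody calls, all estimates lie in the cell of $v$. All agents then compute the same $S_{j+1}$ and switch to it in the same episode. So every profile played is safe. By Lemma 4.9, $S_{j+1}$ contains an optimal profile and has gaps at most $4Md_0\varepsilon_j$.

**Regret.** Epoch $0$ contributes at most $MH\min\{K,d_0M\}\le M^{3/2}H\sqrt{d_0K}$ to the sum of gaps. Epoch $j+1$ contributes at most

$$d_0M2^{j+1}\cdot4Md_0\varepsilon_j=8\beta d_0^2M^{3/2}\sqrt K.$$

Until a call occurs, $E_j$ is determined by $v$ and the earlier shifts. A call in epoch $j$ requires $v$ to be within $2e_j$ of a cell boundary, which has probability at most $4d_0e_j/\varepsilon_j$. The broadcast profile has gap at most $2Md_0e_j$. The expected contribution of such a call is therefore at most

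$$\frac{4d_0e_j}{\varepsilon_j}\cdot2Md_0e_jK=8\beta d_0^2M^{3/2}\sqrt K.$$

There are $O(\log K)$ epochs, and each agent uses $O(d_0M\log K)$ singleton learners. The theorem follows from (4.3). ∎

## 5. Conclusion

For identical agents with shared randomness, we determined how symmetric departure and running constraints affect the growth of regret in $K$. Under a departure constraint, two depths of a finite game fix the exponent for every number of scheduled synchronizations. Under running constraints with idling, and for large enough dimension and horizon, $\tilde O(\sqrt K)$ worst-case regret without communication is possible exactly when the agents are not coupled. One triggered synchronization restores that rate in both settings.

Open problems include the optimal dependence on $M$, $d$ and $H$, a version of Theorem 4.6 that is polynomial for running constraints, and the corresponding classifications without shared randomness or with an unknown joint constraint.
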